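\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{enumitem}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\ind}{\mathbb{I}}
\newcommand{\cO}{\mathcal{O}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\title{Counting failures in mortal bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Contact tracing with a limited supply of tests can be modeled as a bandit whose arms allow only a limited number of pulls. The main theorem of Venkateswaran, Das and McCormick bounds the Bayesian regret of the Adaptive Greedy algorithm in this model. We give a short, self-contained proof based on two observations. First, when the mean lifetime is a constant, as it is in the original proof, the bound holds for every policy because few pulls are available. Second, for arbitrary lifetimes, the failures of an arm can be counted by looking only at the last time it was chosen greedily. This count replaces the subgaussian estimates, the two imported lemmas, the tuned threshold and the three-case calculation of the original argument. It also gives a stronger statement. With $N$ arms, $T$ pulls and a $\gamma$-regular prior, the regret is $\cO(TN^{-1/\gamma}+N)$ for every $\gamma>0$, with no logarithms and no extra factor for $\gamma<1$, even if arms never die. Two examples show that the constant has to depend on the lifetimes and that some condition on them is needed.
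\end{abstract}

\section{Introduction}
\label{section:introduction}

When tests are scarce, a contact tracer has to decide whose contacts to test next. \citet{vdm} point out that infected people differ in how readily they transmit a disease, so that each result says something about the remaining contacts of the same person. One of the rules they study, Adaptive Greedy, usually returns to the person whose contacts have tested positive at the highest rate, and otherwise picks a person at random. Their main result, Theorem 3.4, states that with $N$ infected people and $T$ tests, where $N>\log T$, its Bayesian regret is
\begin{equation}
\label{eq:original}
BR_{T,N}(AG)=
\begin{cases}
\tilde{\cO}\left(TN^{-1/\gamma}+N\min(\sqrt T,N^{1/\gamma})^{1-\gamma}\right), & \gamma<1,\\
\tilde{\cO}\left(TN^{-1/\gamma}+N\right), & \gamma\ge1.
\end{cases}
\end{equation}
Here $\gamma$ measures how rare highly infectious people are, and $\tilde{\cO}$ hides logarithmic factors.

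We prove this by counting negative tests. To see the idea, suppose that someone with untested contacts always has a record that is at most 10\% negative. Anyone chosen greedily then has a record at least as good. In particular, when a person is chosen greedily for the last time, at most 10\% of all the earlier tests on their contacts were negative. Adding over people, the initial and greedy choices produce at most $N+T/10$ negative tests. The random choices are just as cheap, because the algorithm makes one with probability equal to the best available negative rate. At no point do we need to know whether a person's record is an accurate estimate of their infectivity. All that remains is to find the right number to put in place of 10\%.

Section \ref{section:lit} recalls the bandit model and reviews earlier work. Section \ref{section:methods} states the results, and Section \ref{section:conclusion} discusses their scope. The whole proof of \eqref{eq:original} is in Appendix \ref{section:proof-ag}. Appendix \ref{section:proof-limits}, which that proof does not use, contains the two examples.

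\section{Contact tracing as a mortal bandit}
\label{section:lit}

In bandit language, an infected person is an \emph{arm} and a test of one of their contacts is a \emph{pull}. A positive test earns reward 1. A negative test earns 0, and we call it a \emph{failure}. The number of contacts is the arm's \emph{lifetime}, and the arm dies once they have all been tested. Bandits with dying arms, and the Adaptive Greedy algorithm, are due to \citet{chakrabarti}.

\subsection{Related literature}

The closest earlier argument is the analysis by \citet{bayati} of the plain greedy algorithm with immortal arms. They measure regret against a mean of 1, and they observe that among many arms there is likely to be one whose sample mean always stays high. We use both ideas. Their proof then bounds the pulls of each inferior arm by a sum of subgaussian tails, integrates the result against the prior, and tunes a threshold. The probability that a sample mean stays high comes from Lundberg's inequality.

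\citet{vdm} adapt that proof to Adaptive Greedy. They import its crossing lemma and its integral estimate, and they treat $\gamma<1$, $\gamma=1$ and $\gamma>1$ separately. \citet{jedor} extend the analysis of \citet{bayati} to non-Bayesian models, and \citet{overman} extend it to softmax sampling. The bounds in the latter work also carry logarithms, and an extra term for $\gamma<1$. \citet{traca} bound the mean regret of Adaptive Greedy in terms of the possible histories of the game. \citet{zhou} use minima of the arms' scores to study greedy rules with a fixed number of arms.

Our other tools are classical. The number of failures is the usual objective for infinitely many Bernoulli arms \citep{berry,bonald}. Examining the last pull of an arm is a familiar device in the analysis of confidence-bound algorithms \citep[Chapter 1]{slivkins}. The maximal inequality we need is a case of the maximal ergodic theorem, and the short proof we include is that of \citet{garsia}; see also \citet{steele}.

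Our contribution is to apply the last-pull device to the \emph{observed} failures. This gives an inequality that holds on every sample path, with a threshold read off from the path itself. We have not found this argument in earlier work. It removes the need to analyze inferior arms at all, and it handles dying arms by the pigeonhole principle.

\section{Methodology}
\label{section:methods}

We fix the model, record a bound that holds for all policies, and state the results for Adaptive Greedy. We then turn to the other algorithms of \citet{vdm} and to the role of the lifetimes. As in their theorems, no new arms arrive.

\subsection{Problem setup and notation}

Arm $i\in\{1,\dots,N\}$ has a mean $\mu_i\in[0,1]$ and a lifetime $L_i\in\{1,2,\dots,\infty\}$. The pairs $(\mu_i,L_i)$ are i.i.d.\ copies of $(\mu,L)\sim\Gamma$. Given these pairs, rewards are independent, and those of arm $i$ have mean $\mu_i$. Arm $i$ is alive until it has been pulled $L_i$ times. In round $t$ a policy $\pi$ pulls a living arm $a_t$. Play stops after $T$ rounds or when all arms are dead, so it lasts $\tau=\min\{T,\sum_iL_i\}$ rounds. If $\mu_t^\star$ is the largest mean of an arm alive in round $t$, the Bayesian regret is
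\[
BR_{T,N}(\pi)=\E\sum_{t=1}^{\tau}(\mu_t^\star-\mu_{a_t}).
\]

\begin{definition}[$\gamma$-regular distribution]
Let $\gamma>0$. The law of $\mu$ is $\gamma$-regular if $\prob(\mu>1-\epsilon)=\Theta(\epsilon^\gamma)$ as $\epsilon\to0$.
\end{definition}

We need only the lower estimate. The probability is nondecreasing in $\epsilon$, so there is a $c>0$ with
\begin{equation}
\label{eq:regular}
\prob(\mu>1-\epsilon)\ge c\,\epsilon^\gamma\qquad\text{for all }\epsilon\in(0,1].
\end{equation}

The hypotheses of \eqref{eq:original}, with their original numbering, are these.
\begin{enumerate}[label=(A\arabic*),itemsep=0pt]
\item\label{A1} The law of $\mu$ is $\gamma$-regular.
\item\label{A2} In each of the $T$ rounds, at least $N_m\ge1$ arms are alive (with probability one).
\item\label{A3} Rewards are 1-subgaussian.
\item\label{A4} $\mu$ and $L$ are independent.
\item\label{A5} Rewards are Bernoulli.
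\end{enumerate}

\subsection{A bound for every policy}

Write $\lambda=\E\min\{L,T\}$. Each round adds at most 1 to the regret, and $\tau\le\sum_i\min\{L_i,T\}$. Hence, without any of the assumptions above, every policy satisfies
\begin{equation}
\label{eq:capacity}
BR_{T,N}(\pi)\le\E\tau\le\min\{T,N\lambda\}.
\end{equation}
The proof in Appendix S1 of \citet{vdm} absorbs a term of order $N\,\E L$ into $\cO(N)$, so it treats $\E L$ as a finite constant. Under that convention, \eqref{eq:capacity} already proves \eqref{eq:original}. The statement of their theorem does not assume $\E L<\infty$, however, and for long-lived arms \eqref{eq:capacity} says nothing. That is where the algorithm matters.

\subsection{Adaptive Greedy sampling}

The \emph{failure rate} of an arm is the fraction of its pulls so far that failed, which is one minus its sample mean. Algorithm \ref{alg:ag} states Adaptive Greedy in these terms. Ties may be broken in any way.

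\begin{algorithm}[ht]
\caption{Adaptive Greedy}\label{alg:ag}
\begin{algorithmic}[1]
\For{$t=1,\dots,\tau$}
  \If{$t\le N$}
    \State Pull arm $t$ \Comment{initial pull}
  \Else
    \State Let $q_t$ be the smallest failure rate of a living arm
    \State\label{line:explore} With probability $q_t$, pull a uniformly random living arm \Comment{exploratory pull}
    \State Otherwise, pull a living arm with failure rate $q_t$ \Comment{greedy pull}
  \EndIf
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{example}[What keeps $q_t$ small when arms die?]
\label{example:pigeonhole}
Let $T=100$. Suppose that two arms have lifetimes 40 and 70, and that their failure rates never exceed $0.05$ and $0.1$, respectively. Either arm may die during the game, but it takes 110 pulls to exhaust both. So $q_t\le0.1$ throughout, whatever the other arms do.
\end{example}

\begin{theorem}[Bayesian regret of Adaptive Greedy]
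\label{thm:main}
Assume \ref{A1}, \ref{A4} and \ref{A5}. There is a constant $C$, depending only on $c$ and $\gamma$, such that for all $N,T\ge1$ and every law of $L$,
\begin{equation}
\label{eq:main}
BR_{T,N}(AG)\le N+CT\left(\frac{N\lambda}{T}\right)^{-1/\gamma}.
\end{equation}
Moreover, for every $\gamma>0$,
\begin{equation}
\label{eq:rate}
BR_{T,N}(AG)=\cO\left(TN^{-1/\gamma}+N\right)
\end{equation}
under any one of the following conditions:
\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item $\E L<\infty$, with implied constant $\E L$;
\item $\prob(L\ge T)\ge p>0$, with a constant depending only on $c$, $\gamma$ and $p$;
\item assumption \ref{A2} holds, with a constant depending only on $\Gamma$.
\end{enumerate}
\end{theorem}

Since $\min(\sqrt T,N^{1/\gamma})\ge1$, the bound \eqref{eq:rate} implies both lines of \eqref{eq:original}. Case (c) gives the theorem of \citet{vdm} under its stated hypotheses, without the restriction $N>\log T$. Case (a) is the setting of their proof. Case (b) includes immortal arms and lets the lifetimes grow with the budget. In that case, using $\lceil T^{\gamma/(\gamma+1)}\rceil$ arms gives regret $\cO(T^{\gamma/(\gamma+1)})$ for all $\gamma$. With this many arms and $\gamma<1$, the bound \eqref{eq:original} is larger by a factor $T^{(1-\gamma)/2}$.

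\paragraph{Understanding Theorem \ref{thm:main}}
As in Example \ref{example:pigeonhole}, let $D$ be the smallest level such that the arms whose failure rates never exceed $D$ can together supply $T$ pulls. The count in Section \ref{section:introduction} bounds the regret by $N+2T\,\E D$. An arm stays below level $\delta$ with probability at least of order $\delta^\gamma$, so on average such arms supply at least of order $N\lambda\delta^\gamma$ pulls. Setting this equal to $T$ explains the second term of \eqref{eq:main}.

\subsection{Pilot sampling and sampling by lifetime}

\citet{vdm} also consider exploring with probability proportional to lifetime. They study a second algorithm as well, Pilot Sampling, which tries an arm a few times before deciding whether to exhaust it. Their Corollary 3.8 is contained in the first statement below. Their Theorem 3.6 and Corollary 3.9, again with $\E L$ treated as a constant, are the second.

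\begin{corollary}[Other sampling rules]
\label{cor:other}
Theorem \ref{thm:main} remains true if line \ref{line:explore} of Algorithm \ref{alg:ag} selects a living arm by any other rule. If $\E L<\infty$, then Pilot Sampling has Bayesian regret $\cO(\min\{N,T\})$, whether it picks arms uniformly or by lifetime.
\end{corollary}

One admissible rule is to choose greedily in line \ref{line:explore} too. The corollary therefore also removes the logarithms from the Bernoulli bound of \citet{bayati} for the plain greedy algorithm.

\subsection{Why lifetimes cannot be ignored}

One might hope to read \eqref{eq:original} with a constant that is uniform over lifetime laws, or to allow an arbitrary fixed law with infinite mean without imposing \ref{A2}. Both statements are false.

\begin{proposition}[Linear regret]
\label{prop:limits}
Assume \ref{A4} and \ref{A5}, and let $\mu$ be uniform on $[0,1]$, so that $\gamma=1$. Let $T=N^2/4$, with $N\to\infty$ through even integers. Then $BR_{T,N}(AG)=\Omega(N^2)$, although $T/N+N=\cO(N)$, in each of two cases:
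\begin{enumerate}[label=(\roman*),itemsep=0pt]
\item $L=N$ with probability one. Here \ref{A2} holds.
\item $\prob(L\ge k)=k^{-1/2}$ for all integers $k\ge1$. Here the conclusion also holds after conditioning on the event that some arm is alive in each of the $T$ rounds.
\end{enumerate}
\end{proposition}

\section{Discussion}
\label{section:conclusion}

The regret bound for Adaptive Greedy follows from a count of failures and one tail estimate. The proof also shows when the bound reflects learning. With a constant mean lifetime, even a policy that ignores every test result has regret $\cO(N)$, so this rate cannot separate good tracing rules from bad ones. With long lifetimes, \eqref{eq:main} shows that the regret per test tends to zero whenever $N/T\to0$ and $N\lambda/T\to\infty$.

We note two limitations. First, the count relies on the best means being close to 1, the largest possible reward. If the prior were supported on $[0,1/2]$, even the best arm would fail often, and the number of failures would be a poor substitute for regret. Second, we have not shown that \eqref{eq:main} has the best dependence on $\lambda$ for every lifetime law.

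\clearpage
\appendix
\begin{center}
\textbf{\large Supplemental Materials}
\end{center}
\renewcommand{\thesection}{S\arabic{section}}
\setcounter{equation}{0}
\renewcommand{\theequation}{S\arabic{equation}}

\section{Technical details of Adaptive Greedy sampling}
\label{section:proof-ag}

\subsection{Proof of Theorem \ref{thm:main}}

We begin with the classical maximal inequality and Garsia's proof of it.

\begin{lemma}[Maximal inequality]
\label{lemma:maximal}
If $Y_1,Y_2,\dots$ are i.i.d.\ Bernoulli variables and $\delta>0$, then
\[
\prob(Y_1+\dots+Y_n>\delta n\text{ for some }n\le T)\le\E Y_1/\delta.
\]
\end{lemma}

\begin{proof}
Let $M=\max_{0\le n\le T}\sum_{k=1}^n(Y_k-\delta)\ge0$, and define $M'$ in the same way from $Y_2,Y_3,\dots$. If $M>0$, the maximum occurs at some $n\ge1$, so $M\le Y_1-\delta+M'$. Thus $M\le Y_1-\delta\,\ind(M>0)+M'$ in all cases. Take expectations and cancel $\E M=\E M'$.
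\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Draw an infinite sequence of rewards for each arm in advance, regardless of its lifetime, and let the $n$th pull of the arm reveal the $n$th entry. Let $F_i(n)$ be the number of failures among the first $n$ entries for arm $i$. Define
\[
D_i=\max_{1\le n\le T}\frac{F_i(n)}{n},
\qquad
D=\min\Big\{\delta\in[0,1]:\sum_{i:\,D_i\le\delta}L_i\ge T\Big\},
\]
with $D=1$ if there is no such $\delta$. Then
\begin{equation}
\label{eq:q}
q_t\le D\qquad\text{for }N<t\le\tau.
\end{equation}
This is trivial if $D=1$. Otherwise the arms with $D_i\le D$ have total lifetime at least $T$. One of them is therefore alive after $t-1<T$ pulls, and its failure rate is at most $D$.

\medskip
\emph{Step 1: counting failures.}
Let $F$ be the total number of failures in the game, $W$ the number of exploratory pulls, and $n_i$ the total number of pulls of arm $i$. Just before the last greedy pull of arm $i$, its failure rate is at most $D$ by \eqref{eq:q}, so it has failed at most $Dn_i$ times. Hence its initial and greedy pulls produce at most $Dn_i+1$ failures. This also holds if the arm has no greedy pull. Summing over arms,
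\[
F\le N+DT+W.
\]
Given the past, round $t$ is exploratory with probability $q_t$, so $\E W=\E\sum_{N<t\le\tau}q_t\le T\,\E D$. Since $\mu_t^\star\le1$,
\begin{equation}
\label{eq:count}
BR_{T,N}(AG)\le\E\sum_{t=1}^\tau(1-\mu_{a_t})=\E F\le N+2T\,\E D.
\end{equation}

\emph{Step 2: the size of $D$.}
Fix $\delta\in(0,1)$. Apply Lemma \ref{lemma:maximal} to the failure indicators of arm $i$, conditionally on $\mu_i$. It shows that $D_i\le\delta$ with conditional probability at least $1/2$ when $\mu_i>1-\delta/2$. The variables
\[
Z_i=\frac{\min\{L_i,T\}}{T}\,\ind(D_i\le\delta)\in[0,1]
\]
are i.i.d., and by \ref{A4} and \eqref{eq:regular} they satisfy $\E Z_i\ge(\lambda/T)(c/2)(\delta/2)^\gamma$. If $D>\delta$, then $\sum_iZ_i<1$. Put $\rho=N\lambda/T$. As $e^{-z}\le1-z/2$ on $[0,1]$,
\[
\prob(D>\delta)\le\E\,e^{1-\sum_iZ_i}\le e\,(1-\E Z_1/2)^N\le\exp\left(1-\tfrac c4\,\rho\,(\delta/2)^\gamma\right).
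\]
Integrating over $\delta$ and substituting $u=\rho^{1/\gamma}\delta$ gives
\[
\E D\le\rho^{-1/\gamma}\int_0^\infty\exp\left(1-\tfrac c4(u/2)^\gamma\right)du.
\]
Together with \eqref{eq:count}, this proves \eqref{eq:main}, with $C$ equal to twice the integral.

\medskip
It remains to read off \eqref{eq:rate}. In case (a), use \eqref{eq:capacity} and $\lambda\le\E L$. In case (b), use \eqref{eq:main} and $\lambda\ge pT$. In case (c), if $L=\infty$ almost surely then (b) applies with $p=1$. Otherwise fix an integer $\ell$ with $\prob(L\le\ell)>0$. All $N$ lifetimes are at most $\ell$ with positive probability, so \ref{A2} forces $T\le\ell N$. The regret is then at most $\ell N$.
\end{proof}

\subsection{Proof of Corollary \ref{cor:other}}

The proof above never uses which arm an exploratory pull selects. The statement about Pilot Sampling follows from \eqref{eq:capacity} and $\lambda\le\E L$. \qed

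\section{Technical details of the two examples}
\label{section:proof-limits}

We keep the notation of Appendix \ref{section:proof-ag}. Both examples rest on the fact that the algorithm explores often when the best arms cannot supply enough pulls.

\begin{lemma}[Forced exploration]
\label{lemma:explore}
Let $T=N^2/4$. Fix means and lifetimes such that $T\le\sum_i\min\{L_i,T\}\le4T$ and such that the arms with $\mu_i>0.9$ have total lifetime at most $T/2$. If $N$ exceeds an absolute constant, then $\E W\ge T/50$.
\end{lemma}

\begin{proof}
The game lasts $T$ rounds, and at least half of them use arms with $\mu_i\le0.9$. So $\sum_t(1-\mu_{a_t})\ge T/20$. Initial and exploratory pulls contribute at most $N+W$ to this sum. A greedy pull of an arm $i$ that has been pulled $n$ times has $q_t=F_i(n)/n$, so it contributes at most
\[
q_t+\left|F_i(n)/n-(1-\mu_i)\right|.
\]
Each pair $(i,n)$ occurs at most once, and $1\le n\le\min\{L_i,T\}$. The absolute value has expectation at most $1/(2\sqrt n)$, because $F_i(n)/n$ has variance at most $1/(4n)$. Sum over all such pairs, and use $\E\sum_tq_t=\E W$ and the Cauchy--Schwarz inequality:
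\[
T/20\le N+2\,\E W+\sum_i\sqrt{\min\{L_i,T\}}\le N+2\,\E W+2\sqrt{NT}.
\]
The claim follows since $N+2\sqrt{NT}=o(T)$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:limits}]
Every term $\mu_t^\star-\mu_{a_t}$ is nonnegative. It therefore suffices to find an event, determined by the means and lifetimes, whose probability is bounded away from zero and on which the conditional expected regret is $\Omega(T)$.

(i) At most $T/N=N/4$ arms die, so \ref{A2} holds. With probability tending to one, at most $N/8$ means exceed $0.9$, at least $0.35N$ exceed $0.6$, and at least $0.35N$ are below $0.4$. On this event Lemma \ref{lemma:explore} applies. In every round, at least $0.1N$ living arms have means above $0.6$ and at least $0.1N$ have means below $0.4$. Each exploratory pull thus loses at least $0.2$ with probability at least $0.1$. The conditional expected regret is at least $0.02\cdot T/50$.

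(ii) Consider the event that two arms have lifetimes at least $T$, that one of them has mean below $0.4$ and the other has mean in $(0.6,0.9)$, and that the remaining lifetimes sum to at most $T/100$. Lemma \ref{lemma:explore} applies, so in expectation at least $T/50-T/100=T/100$ exploratory pulls go to these two arms. Both are alive in every round, so exploration is equally likely to select either. The conditional expected regret is therefore at least $0.2\cdot T/200$.

Since $\prob(L\ge T)=2/N$, this event has probability
\[
N(N-1)\,(2/N)^2\,(0.4)(0.3)\;\prob(L_1+\dots+L_{N-2}\le T/100).
\]
To bound the last factor, let $m=\lfloor(\eta N)^2\rfloor$ with $\eta=1/1600$. The probability that these $N-2$ lifetimes are all at most $m$ is $(1-(m+1)^{-1/2})^{N-2}$, which tends to $e^{-1/\eta}>0$. Also
\[
\E[L\mid L\le m]\le\E\min\{L,m\}=\sum_{k=1}^mk^{-1/2}\le2\eta N.
\]
Given that they are all at most $m$, their sum thus has mean at most $2\eta N^2=T/200$. By Markov's inequality it is at most $T/100$ with conditional probability at least $1/2$. So the probability of our event is bounded away from zero.

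Finally, our event is contained in the event that some arm is alive in each of the $T$ rounds. Conditioning on the latter can only increase its probability.
\end{proof}

\end{document}
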